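# Minimax Regret for Complex Linear Dynamical Systems at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction against complex linear dynamical systems with memory $W$ and eigenvalue arguments at most $\beta$. Hazan and Marsden obtained cumulative error $\tilde O(\beta W)$ for noiseless data. We show that for $\beta<\pi$ and adversarial observation noise of size $\sigma\in[0,1]$, the minimax regret is
$$\tilde\Theta\big(1+\beta W\,\sigma^{2(1-\beta/\pi)}\big).$$
One efficient algorithm attains this rate without knowing $\sigma$, whatever the hidden dimension. We also determine the number of spectral filters needed for a given accuracy, including the exact constant in the second-order term.

## 1 Introduction

Linear systems with complex eigenvalues near the unit circle oscillate and forget slowly. Improper learning predicts their outputs without estimating a large hidden state. Hazan and Marsden [1] showed that when the spectrum lies in a sector, regression on $\tilde O(\beta W)$ fixed filters predicts a noiseless system with cumulative error $\tilde O(\beta W)$. They left noisy observations open. Marsden and Hazan [2] later obtained polylogarithmic error by regressing on past outputs. Their result is also noiseless, and the large autoregressive coefficients behind it amplify noise.

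This paper determines how the regret depends on the noise. It grows from polylogarithmic to order $\beta W$ along a power law whose exponent is set by the angle of the sector.

### 1.1 Problem Setup

Fix $W\ge3$ and $\beta\in(0,\pi]$, and write
$$E=\{z:|z|\le1,\ |\arg z|\le\beta\},\qquad b=\beta/\pi,\qquad \delta=\pi-\beta,\qquad k^\star=\lceil bW\rceil .$$
In round $t=1,\dots,T$ the learner receives $u_t\in\mathbb C$, predicts $\hat y_t$, and then sees $y_t\in\mathbb C$. Both sequences are arbitrary subject to $|u_t|,|y_t|\le1$, and they vanish for $t\le0$. Put $U_t=(u_t,\dots,u_{t-W+1})^\top$ and $\mu(z)=(1,z,\dots,z^{W-1})^\top$. For $M\ge1$, the comparators are the impulse responses
$$\mathcal G_M=\Big\{\sum_i c_i\mu(z_i):\ z_i\in E,\ \sum_i|c_i|\le M\Big\},$$
with any finite number of modes. If $\mathbf A$ has spectrum in $E$ and is diagonalized by $\mathbf S$, then $(\mathbf C\mathbf A^j\mathbf B)_{j<W}$ belongs to $\mathcal G_M$ for $M\ge\|\mathbf S\|\|\mathbf S^{-1}\|\|\mathbf B\|\|\mathbf C\|$. This is the class studied in [1]. Taking $W=T$ gives untruncated systems.

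For $g\in\mathcal G_M$, let $y_t^g=g^\top U_t$ and $\xi_t=y_t-y_t^g$. Define the regret and the noise level by
$$\mathrm{Reg}(g)=\sum_{t=1}^T\big(|\hat y_t-y_t|^2-|\xi_t|^2\big),\qquad \sigma(g)^2=\frac1{k^\star}\max_{|I|\le k^\star}\sum_{t\in I}|\xi_t|^2 .$$
In particular, $\sigma(g)\le\max_t|\xi_t|$. The realizable case is $\sigma(g)=0$.

Outputs bounded by $Y$ are covered by rescaling. An output bound is explicit in [2] and implicit in the regression step of [1] (see Remark B.2). Throughout, $C$ and $c$ denote positive absolute constants.

### 1.2 Main Results

For fixed $M$ and $\beta<\pi$, we give an algorithm that satisfies
$$\mathrm{Reg}(g)\le\tilde O\big(1+\beta W\,\sigma(g)^{2(1-\beta/\pi)}\big)$$
for all sequences and all $g\in\mathcal G_M$ simultaneously. Here $\tilde O$ hides powers of $\log(TW)$. Corollary 5.2 is the formal statement. Three aspects deserve emphasis.

1. **The rate is optimal.** For $T\ge2W$ there is a matching lower bound at every noise level. For example, $\beta=\pi/2$ and $\sigma=W^{-1/2}$ give regret $\tilde\Theta(\sqrt W)$. This is polynomially smaller than $\beta W$ and polynomially larger than the usual parametric rate $\sigma^2k^\star$.

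2. **Realizability is unnecessary.** On arbitrary data the regret is $O(\beta W\log T+\log W\log^2T)$ for $T\ge W$. For long horizons we also obtain the exact leading constant.

3. **The filter overhead is additive.** We use $\beta W/\pi+O(\log W\log(TWM))$ filters, whereas [1] multiplies $\beta W$ by two logarithms. Theorem 3.2 identifies the optimal number to second order.

| Method | Observations | Cumulative regret |
|---|---|---|
| Spectral filtering [1] | noiseless | $O(\beta W\log^3T)$ |
| Autoregression [2] | noiseless, untruncated | $O(\delta^{-4}\log^2T)$ |
| This paper | noiseless | $O(\delta^{-3}\log^2(T/\delta))$ |
| **This paper** | **noise level $\sigma$** | $\tilde\Theta(1+\beta W\sigma^{2-2\beta/\pi})$ |
| This paper | arbitrary | $O(\beta W\log T+\log W\log^2T)$ |

*Table 1. Guarantees for bounded data, fixed $M$ and $W\le T$. The lower bound assumes $T\ge 2W$.*

## 2 Related Work

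**Spectral filtering and preconditioning.** Spectral filtering was introduced for symmetric systems in [3]. We use the sector filter bank of [1] unchanged. Our reduction of autoregression to a polynomial problem on the spectrum follows [2,4]. So does the use of the Vovk–Azoury–Warmuth (VAW) forecaster [5,6] to absorb large coefficients. Ran-Milo, Assos and Hazan [7] combine filters with autoregression for noiseless systems, at a cost that grows with the number of slowly decaying complex modes.

**Regression with hints.** VAW with a side prediction, or hint, is analyzed in [8]. Pai and Zheng [9] apply it to dynamical systems, using hints from a known observer or a fixed polynomial filter. We learn the hint by a second regression, weighted by the leverage scores of the first.

**Noisy extrapolation.** The exponent $1-\beta/\pi$ is the one given by the Kolmogorov–Szegő formula for a stationary band-limited signal in white noise. Fractional powers of the noise also arise in analytic extrapolation [10]. Our contribution is that this exponent governs regret for an unknown driven system under adversarial noise, with multiplier $k^\star$ rather than $T$.

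**Concentration and widths.** The plunge region for band-limited signals is studied in [11,12,13]. Condenser capacity is a standard tool for structured singular values [14] and for widths of analytic functions and polynomials [15,16]. Our lower bound on the number of filters adapts the topological method of Fisher and Micchelli [15]. To our knowledge, the two-term law for a sector is new.

## 3 Spectral Geometry of the Sector

We first ask how many fixed filters are needed to represent every mode.

**Definition 3.1 (Filter number).** $N(\varepsilon)$ is the least dimension of a subspace of $\mathbb C^W$ that approximates every $\mu(z)$, $z\in E$, to within $\varepsilon$ in the maximum norm.

Let $J$ be the set of $W$-th roots of unity in $E$. Then $|J|\ge\max\{1,bW-1\}$, so $|J|\ge k^\star/3$. With $\log_+=\max\{\log,0\}$, define
$$\Gamma(\eta)=\frac1{\pi^2}\Big(2\log_+\frac\delta\eta+\log_+\frac{\min\{\beta,\delta\}}\eta\Big).$$

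**Theorem 3.2 (Two-term information cutoff).** For all $W\ge3$, $\beta\in(0,\pi]$ and $H\ge\log W$, we have $N(e^{-H})\ge|J|$ and
$$N(e^{-H})=\frac{\beta W}\pi+H\,\Gamma(H/W)+O(H+\log W\log\log W),\tag{1}$$
with an absolute implied constant.

For fixed $\beta<\pi$ and $\log W\le H=o(W)$, the excess over the Shannon number $\beta W/\pi$ is therefore
$$\big(3/\pi^2+o(1)\big)\,H\log(W/H).$$

*Proof sketch.* The Fourier modes inside the band account for $\beta W/\pi$. What remains is a width problem for analytic functions, governed by the capacity between $E$ and the rest of the unit circle. Each of the two corners leaves gaps of angle $\pi/2$ and $\pi$, and these determine $\Gamma$. Appendix C contains the full proof.

The matrix of [1] is $Z=\int_E\mu(z)\mu(z)^\dagger\,dA(z)$. Let $\lambda_1\ge\dots\ge\lambda_W$ be the eigenvalues of $Z/\beta$, and set $\lambda_{W+1}=0$. Let the columns of $\Phi$ be its top $k$ orthonormal eigenvectors.

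**Lemma 3.3.** We have $\sup_{z\in E}\|(I-\Phi\Phi^\dagger)\mu(z)\|_2^2\le128W^4\lambda_{k+1}$. If $k\ge N(\varepsilon)$, then $\lambda_{k+1}\le W\varepsilon^2$.

Thus the number of $\lambda_j$ above $e^{-2H}$ lies between $N(12W^2e^{-H})$ and $N(e^{-H}/\sqrt W)$. For $H\ge6\log W$, this number also obeys (1), with error $O(H+\log^2W)$.

## 4 Algorithm: Spectral Filtering with Learned Hints

### 4.1 The Filtered Regression

Take $k=N((eTWM)^{-4})$ filters. Any larger $k\le W$ also works in Theorem 5.1. Set $h_t=\Phi^\dagger\overline{U_t}$ and $\lambda=1/(M^2W)$. Ridge regression maintains
$$V_t=\lambda I+\sum_{s\le t}h_sh_s^\dagger,\qquad w_t=V_t^{-1}\sum_{s\le t}h_sy_s,\qquad p_t=h_t^\dagger w_{t-1},\qquad \ell_t=h_t^\dagger V_t^{-1}h_t.\tag{2}$$
The leverage $\ell_t\in[0,1)$ is known before $y_t$ is revealed. It measures how unreliable the prediction $p_t$ is.

### 4.2 Learning the Hint

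When the leverage is high, we rely on a short autoregressive model. That model is trained with the leverages as weights.

> **Algorithm 1.** Parameters: integers $L\ge\log(eTWM)$ and $1\le D\le L$. Set $n=18DL$. In round $t$:
>
> 1. Receive $u_t$ and compute $p_t,\ell_t$ from (2).
> 2. Form $a_t^\dagger=(y_{t-1},\dots,y_{t-n},\ u_t,\dots,u_{t-n+1},\ u_{t-W},\dots,u_{t-W-n+1})$.
> 3. Let the hint $\tilde y_t$ be the projection onto the unit disk of
> $$a_t^\dagger\Big(e^{-5L}I+\sum_{s\le t}\ell_sa_sa_s^\dagger\Big)^{-1}\sum_{s<t}\ell_sa_sy_s .$$
> 4. Predict the projection of $(1-\ell_t)p_t+\ell_t\tilde y_t$ onto the unit disk, and observe $y_t$.

With rank-one updates, a round takes $O(kW+n^2)$ arithmetic operations.

## 5 Performance Guarantee

Write $\Lambda=k\log(e+TW^2M^2/k)$.

**Theorem 5.1 (Noise-adaptive regret).** Let $b'=\min\{1,\,b+1/(\pi D)\}$. For all inputs and observations in the unit disk and every $g\in\mathcal G_M$, Algorithm 1 satisfies
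$$\mathrm{Reg}(g)\le\Lambda\cdot\min\big\{1,\ CL^6M^{2b'}\bar\sigma^{\,2-2b'}\big\}+CDL^2,\qquad \bar\sigma=\max\{\sigma(g),Me^{-L}\}.$$

The exponent has a simple explanation. A monic filter can have gain about $\kappa^{b-1}$ in the band and $\kappa^b$ outside it. Choosing $\kappa=1/\sigma$ balances the remaining signal against the amplified noise, and leaves an error of $\sigma^{1-b}$. We pay for this error only in proportion to the leverage, whose total is at most $\Lambda$.

**Corollary 5.2 (Fast rates).** Let $\beta<\pi$ and $L=\big\lceil\frac{14}{1-b}\log\frac{eTWM}{1-b}\big\rceil$. Combine the runs with $D=L$ and $D=\lceil1/(1-b)\rceil$ by exponential weights. Then, for every $g\in\mathcal G_M$,
$$\mathrm{Reg}(g)\le CL^3+CL^9M^{2b}\,k^\star\,\sigma(g)^{2-2b}.$$
If $\sigma(g)=0$, the total loss is at most $C\delta^{-3}\log^2(eTWM/(1-b))$.

Since $\sigma(g)^2\le\sum_t|\xi_t|^2/k^\star$, this also gives the small-loss bound $\tilde O\big(1+(k^\star)^b(\sum_t|\xi_t|^2)^{1-b}\big)$.

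Let $\mathcal R(\sigma)$ be the minimax regret over bounded data and comparators $g\in\mathcal G_M$ with $\max_t|\xi_t|\le\sigma$. Let $\mathcal R(\infty)$ be the minimax regret without the noise restriction.

**Theorem 5.3 (Lower bounds).**

(a) If $\beta<\pi$, $T\ge2W$, $0\le\sigma\le1$, and $L$ is as in Corollary 5.2, then
$$\mathcal R(\sigma)\ge c\big(1+L^{-2}k^\star\sigma^{2-2b}\big).$$

(b) For every $\beta\in(0,\pi]$ and $\alpha\in(0,1)$,
$$\mathcal R(\infty)\ge(1-\alpha)^3\,|J|\,\log\big(1+\alpha^2\lfloor T/W\rfloor/W\big).$$

Part (a) and Corollary 5.2 give the rate in the abstract. For the leading constant, fix $\beta$ and $M$, and suppose that $\log W=o(\log T)$ and $\log T=o(W)$. Then $k=(1+o(1))bW$ by (1). Theorem 5.1 with $D=1$ and $L=\lceil\log(eTWM)\rceil$, together with part (b) at $\alpha=1/W$, gives
$$\mathcal R(\infty)=(1+o(1))\,\frac{\beta W}\pi\log T .$$

## 6 Conclusion

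The Shannon number $\beta W/\pi$ determines how many filters a sector requires, and it determines the regret on arbitrary data. At lower noise the regret falls by the factor $\sigma^{2-2\beta/\pi}$ until it becomes polylogarithmic. Our upper and lower bounds for this law differ by powers of $L$. Closing that gap, and finding the optimal dependence on large $M$, remain open.

## References

[1] E. Hazan, A. Marsden. Spectral filtering for complex linear dynamical systems. arXiv:2601.22400, 2026.

[2] A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[3] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

[4] A. Marsden, E. Hazan. Universal sequence preconditioning. NeurIPS, 2025.

[5] V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.

[6] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, 2001.

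[7] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[8] A. Jacobsen, A. Cutkosky. Online linear regression in dynamic environments via discounting. arXiv:2405.19175, 2024.

[9] C.-F. Pai, Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[10] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601, 2016.

[11] D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V. *Bell Syst. Tech. J.*, 1978.

[12] H. Landau, H. Widom. Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.*, 1980.

[13] S. Karnik, J. Romberg, M. Davenport. Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. *Appl. Comput. Harmon. Anal.*, 2021.

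[14] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.

[15] S. Fisher, C. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 1980.

[16] V. Prokhorov, E. Saff, M. Yattselev. Ratios of norms for polynomials and connected $n$-width problems. arXiv:0804.3748, 2008.

[17] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, M. Tiba. Flat Littlewood polynomials exist. *Ann. of Math.*, 2020.

[18] E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

## A Lower Bounds: Proof of Theorem 5.3

Replacing a prediction by its mean and projecting it onto the unit disk cannot increase the expected loss. We therefore take the learner to be deterministic, with $|\hat y_t|\le1$ on every history.

Let $\Psi$ have the orthonormal columns $\mu(\omega)/\sqrt W$, $\omega\in J$. If $\|w\|_2\le1$, then $\|w\|_1\le\sqrt W$, so $\Psi w\in\mathcal G_1$.

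**Part (a).** A unit impulse and the two responses $\pm\mu(0)$ show that $\mathcal R(\sigma)\ge1$. This proves the claim if $W\le L^2$ or $\sigma<e^{-L}$. Assume that neither holds.

*The inputs.* Put $m=\lceil W/L\rceil\ge3$ and $T'=W+m-1\le W(1+1/L)$. By [17], for every $m\ge3$ there are signs $u_1,\dots,u_m$ with $|\sum_tu_tz^t|^2\ge c_0m$ on the unit circle, where $c_0\in(0,1]$ is absolute. Use these inputs, followed by zeros. By Parseval's identity,
$$\sum_{t\le T'}|g^\top U_t|^2\ge c_0m\|g\|_2^2\qquad\text{for all }g\in\mathbb C^W.\tag{3}$$
After time $T'$ we have $U_t=0$, and we set $y_t=0$. These rounds add nonnegative regret, so we count only the first $T'$.

*The random instance.* Let $a=1/(40L)$ and $g=\Psi w$. Draw the coordinates of $w$ and the noises $\xi_t$ as independent circular complex Gaussians, of variances $a/W$ and $a\sigma^2$ respectively. Write $\mathrm{Var}(y_t^g\mid y_1,\dots,y_{t-1})=a\sigma^2\rho_t$. Then
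$$\mathbb E\,\mathrm{Reg}(g)=\sum_t\mathbb E|\hat y_t-y_t^g|^2\ge a\sigma^2\sum_t\rho_t .$$
The determinant of a Gaussian covariance matrix is the product of the successive conditional variances. Hence (3) gives
$$\prod_t(1+\rho_t)\ge(1+S)^{|J|},\qquad S=\frac{c_0}{L\sigma^2}.$$
Set $x=|J|/T'$, so that $b-2/L\le x\le1$. The AM–GM inequality, concavity, and $1+S\le2/\sigma^2$ yield
$$\sum_t\rho_t\ge T'\big((1+S)^x-1\big)\ge|J|\,S(1+S)^{x-1}\ge\frac{c_0|J|}{2L}\,\sigma^{-2x}.$$
Since $\sigma\ge e^{-L}$, we have $\sigma^{-2x}\ge e^{-4}\sigma^{-2b}$. The expected regret is thus at least $X:=cL^{-2}k^\star\sigma^{2-2b}$.

*Passing to bounded data.* Call an outcome good if $|w_\omega|\le W^{-1/2}$, $|y_t^g|\le1/2$ and $|\xi_t|\le\sigma/2$ for all $\omega$ and $t$. Good outcomes are admissible for $\mathcal R(\sigma)$. As $\mathrm{Var}(y_t^g)\le a$, each of these at most $5W$ conditions fails with probability at most $e^{-10L}$.

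The regret is at most $\sum_{t\le T'}(1+|y_t|)^2$. By Cauchy–Schwarz, bad outcomes contribute at most $CW^{3/2}e^{-5L}\le C$ to its expectation. Therefore $\mathcal R(\sigma)\ge\max\{1,X-C\}\ge c(1+X)$.

**Part (b).** Let $u_t=1$ when $t\equiv1\pmod W$, and $u_t=0$ otherwise. Use (2) with $h_t=\Psi^\dagger U_t$ and $\lambda=W/\alpha^2$. Then $\|h_t\|_2\le1$ and $\ell_t\le\alpha$, and $h_th_t^\dagger$ sums to $I$ over each period.

Set $y_t=p_t+\zeta_t$, where $|\zeta_t|=1-\alpha$ and
$$\mathrm{Re}\big(\overline{\zeta_t}(p_t-\hat y_t)\big)\ge0,\qquad \mathrm{Re}\big(w_{t-1}^\dagger V_t^{-1}h_t\zeta_t\big)\le0 .$$
Such a $\zeta_t$ exists because two closed half-circles intersect. The first condition forces a loss of at least $(1-\alpha)^2$ in every round. Since $w_t=w_{t-1}+V_t^{-1}h_t\zeta_t$, the second gives
$$\|w_t\|_2^2\le\sum_{s\le t}\|V_s^{-1}h_s\|_2^2\le\sum_{s\le t}\mathrm{tr}(V_{s-1}^{-1}-V_s^{-1})\le|J|/\lambda\le\alpha^2 .$$
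Thus $|y_t|\le1$ and $\Psi w_T\in\mathcal G_1$.

By Lemma B.1 below, $\Psi w_T$ has loss at most $(1-\alpha)^2\sum_t(1-\ell_t)$. The regret is therefore at least $(1-\alpha)^2\sum_t\ell_t$. Finally, $\ell_t\ge(1-\alpha)\log\frac1{1-\ell_t}$, and
$$\prod_t(1-\ell_t)^{-1}=\det(V_T/\lambda)\ge(1+\lfloor T/W\rfloor/\lambda)^{|J|}.\qquad\blacksquare$$

## B Analysis of the Main Theorem

For a polynomial $P$, we write $\|P\|_1$ and $\|P\|_2$ for norms of its coefficient vector, and $\|P\|_E$ for its maximum modulus on $E$.

### B.1 Regression with Hints

The following facts are standard [6,8].

**Lemma B.1.** For arbitrary $h_t\in\mathbb C^k$, $y_t,\tilde y_t\in\mathbb C$ and $\lambda>0$, the quantities in (2) satisfy
$$\sum_t(1-\ell_t)|p_t-y_t|^2=\min_w\Big\{\lambda\|w\|_2^2+\sum_t|h_t^\dagger w-y_t|^2\Big\}=:K,$$
with the minimum attained at $w_T$. Also, $\prod_t(1-\ell_t)^{-1}=\det(V_T/\lambda)$. Consequently,
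$$\sum_t|(1-\ell_t)p_t+\ell_t\tilde y_t-y_t|^2\le K+\sum_t\ell_t|\tilde y_t-y_t|^2,\qquad \sum_t\ell_t\le k\log\Big(1+\frac{\sum_t\|h_t\|_2^2}{k\lambda}\Big).$$

*Proof.* The objective at time $t-1$ equals its minimum plus $(w-w_{t-1})^\dagger V_{t-1}(w-w_{t-1})$. Adding the next loss raises the minimum by $|p_t-y_t|^2/(1+h_t^\dagger V_{t-1}^{-1}h_t)$. The denominator equals both $1/(1-\ell_t)$ and $\det V_t/\det V_{t-1}$. The two consequences follow from convexity and from the AM–GM inequality. ∎

With zero hints, the prediction is the VAW forecast $(1-\ell_t)p_t=h_t^\dagger V_t^{-1}\sum_{s<t}h_sy_s$.

**Remark B.2.** The $O(k\log T)$ estimation bound used in [1] requires bounded outputs. Take $g=\mu(1)$, $u_t=1$, $k=W=T$ and $\lambda=1$. Then $y_t=t$, and $\ell_t\ge1/2$ because each $U_t$ has a new unit coordinate. The VAW error is $\ell_ty_t+(1-\ell_t)(y_t-p_t)$. The second terms have squared sum at most $K\le W$, so the loss is $\Omega(W^3)$.

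### B.2 A Noise-Optimal Preconditioner

For $0<\eta<\delta$, define
$$F_\eta=\{e^{i\theta}:\beta+\eta\le|\theta|\le\pi\},\qquad \Omega_\eta=\widehat{\mathbb C}\setminus F_\eta .$$
The domain $\Omega_\eta$ is simply connected. We use two constructions, here and in Appendix C.

*Jumps.* Let $f$ be bounded and holomorphic on $\Omega_\eta$. Expand it as $\sum_{j\ge0}f_j^+z^j$ inside the unit circle and as $\sum_{j\ge0}f_j^-z^{-j}$ outside. Its jump $\phi_f$ is the inner boundary function minus the outer one. It vanishes off $F_\eta$, and $|\phi_f|\le2\sup|f|$.

*Windows.* For integers $r\ge1$ and $s\ge2\pi e/\eta$, put
$$q(x)=\Big(\frac{1+x+\dots+x^{s-1}}s\Big)^{2r}=\sum_lq_lx^l .$$
The coefficients are nonnegative and sum to one. They form an autocorrelation, so the middle one is the largest. If $z\in E$ and $w\in F_\eta$, then
$$|1-z/w|\ge\eta/\pi,\qquad |q(z/w)|\le\Big(\frac{2\pi}{s\eta}\Big)^{2r}\le e^{-2r}.\tag{4}$$

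**Lemma B.3.** Suppose that $b'=b+1/(\pi D)<1$, and let $\kappa\ge1$ and $n=18DL$. There are a monic polynomial $P$ of degree $n$ and a polynomial $R$ of degree at most $2n$ such that
$$\|P\|_2\le\kappa^{b'},\qquad \|R\|_2\le\kappa^{b'-1},\qquad \|P-R\|_E\le2(2n+1)\kappa^{b'}e^{-2L}.$$

*Proof.* Let $\eta=1/D$, and let $\omega$ be the harmonic measure of $F_\eta$ in the exterior of the unit disk. Then $0\le\omega\le1$ and $\omega(\infty)=1-b'$. Odd reflection across the complementary arc extends $\omega$ harmonically to $\Omega_\eta$, with $\omega\le0$ inside the disk.

Choose $f$ holomorphic on $\Omega_\eta$ with $|f|=\kappa^{\omega-1+b'}$ and $f(\infty)=1$. Then $|f|\le\kappa^{b'}$ outside the circle and $|f|\le\kappa^{b'-1}$ inside.

Take the window with $r=L$ and $s=18D+1$, which has degree $2n$. Define
$$P(z)=\sum_{j=0}^n\frac{q_{n-j}}{q_n}f_j^-z^{n-j},\qquad R(z)=\sum_{j=0}^n\frac{q_{n+j}}{q_n}f_j^+z^{n+j}.$$
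Then $P$ is monic, and Parseval's identity gives both coefficient bounds. Comparing Fourier coefficients shows that
$$R(z)-P(z)=\frac1{q_n}\int_{F_\eta}\phi_f(w)\,w^nq(z/w)\,\frac{|dw|}{2\pi}.$$
The last bound follows from (4) and $q_n\ge1/(2n+1)$. ∎

A bound on $\|P\|_E$ alone would lose a power of $W$, because individual modes can have size $W$. The polynomial $R$ lets the analysis use the boundedness of the outputs instead.

### B.3 Proof of Theorem 5.1

**1. Reduction to the hints.** Take $w=\Phi^\dagger g$, so that $\lambda\|w\|_2^2\le1$. Lemma 3.3 gives
$$|h_t^\dagger w-y_t^g|\le12MW^3(eTWM)^{-4}\le1/(TWM).$$
Since $|\xi_t|\le1+MW$, the losses of $w$ and $g$ differ by at most $C$. Projection only reduces the loss, so Lemma B.1 yields
$$\mathrm{Reg}(g)\le C+\sum_t\ell_t|\tilde y_t-y_t|^2,\qquad \sum_t\ell_t\le\Lambda .$$

Apply Lemma B.1 again, to rounds $t\le T-n$, with features $\sqrt{\ell_t}\,a_t$, labels $\sqrt{\ell_t}\,y_t$ and zero hints. These features have dimension $3n$ and squared norm at most $3n$. Their leverages therefore sum to at most $3n\log(1+Te^{5L})$. The last $n$ rounds cost at most $4n$. Hence, for every $\theta\in\mathbb C^{3n}$,
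$$\mathrm{Reg}(g)\le\sum_{t\le T-n}\ell_t|a_t^\dagger\theta-y_t|^2+e^{-5L}\|\theta\|_2^2+CDL^2.\tag{5}$$

The choice $\theta=0$ gives $\Lambda+CDL^2$. This proves the theorem if $b'=1$ or $\bar\sigma>M$. Otherwise, take $P$ and $R$ from Lemma B.3 with $\kappa=M/\bar\sigma\in[1,e^L]$.

**2. The autoregressive comparator.** Write $g=\sum_ic_i\mu(z_i)$, and put $g_j=\sum_ic_iz_i^j$ for all $j\ge0$. Then $|g_j|\le M$. The modal state $x_t(z)=\mu(z)^\top U_t$ satisfies $|x_t(z)|\le W$ on $E$, and
$$x_t(z)=zx_{t-1}(z)+u_t-z^Wu_{t-W}.$$
Fix $t\le T-n$ and set $\tau=t-n$. For $0\le s\le2n$, iteration gives $y^g_{\tau+s}=v_s+d_s$, where
$$v_s=\sum_ic_ix_\tau(z_i)z_i^s,\qquad d_s=\sum_{j=0}^{s-1}\big(g_ju_{\tau+s-j}-g_{j+W}u_{\tau+s-j-W}\big).$$
Because $|y_{\tau+s}|\le1$ and $|d_s|\le4Mn$,
$$|v_s|\le1+4Mn+|\xi_{\tau+s}|.\tag{6}$$

Define $\theta$ by
$$a_t^\dagger\theta=-\sum_{s<n}P_sy_{\tau+s}+\sum_{s\le n}P_sd_s .$$
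The right side is a linear form in the entries of $a_t^\dagger$, and its coefficients do not depend on $t$. Each input coefficient has modulus at most $M\|P\|_1$. Therefore $\|\theta\|_2^2\le Cn^2M^2\kappa^2\le Ce^{5L}$.

**3. Its error.** Since $P$ is monic,
$$y_t-a_t^\dagger\theta=\sum_sP_s\xi_{\tau+s}+\sum_sR_sv_s+\sum_ic_ix_\tau(z_i)(P-R)(z_i).$$
Put $\Xi_t^2=\sum_{|j|\le n}|\xi_{t+j}|^2$. By Lemma B.3 and (6), the three terms have modulus at most
$$\kappa^{b'}\Xi_t,\qquad \kappa^{b'-1}\big(\Xi_t+CMn^{3/2}\big),\qquad CnMW\kappa^{b'}e^{-2L}.$$
As $We^{-2L}\le1/\kappa$ and $M/\kappa=\bar\sigma$, we obtain
$$|y_t-a_t^\dagger\theta|^2\le C\kappa^{2b'}\big(\Xi_t^2+n^3\bar\sigma^2\big).\tag{7}$$

**4. Summation.** The $k^\star$ largest values of $|\xi_t|^2$ sum to $k^\star\sigma(g)^2$, and every other value is at most $\sigma(g)^2$. Also, $k^\star\le3|J|\le3k\le3\Lambda$. Thus, for each $|j|\le n$,
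$$\sum_{t\le T-n}\ell_t|\xi_{t+j}|^2\le(k^\star+\Lambda)\sigma(g)^2\le4\Lambda\bar\sigma^2 .$$
By (7), the sum in (5) is at most
$$Cn^3\Lambda\kappa^{2b'}\bar\sigma^2\le CL^6\Lambda M^{2b'}\bar\sigma^{2-2b'}.\qquad\blacksquare$$

### B.4 Proof of Corollary 5.2

On the unit disk, $p\mapsto e^{-|p-y|^2/8}$ is concave whenever $|y|\le1$. Exponential weights therefore loses at most $8\log2$ against either run. Both runs have $1-b'\ge(1-b)/2$.

Suppose first that $\sigma(g)\le Me^{-L}$. Since $\Lambda\le CWL$, the first term in Theorem 5.1 is at most $CWM^2L^7e^{-x}$, where $x=(1-b)L$. The choice of $L$ gives $e^{-x/2}\le((1-b)/(WM))^7$. The term is therefore at most $Cx^7e^{-x/2}\le C$, and the run with the smaller $D$ has regret at most $CL^2/\delta$. This proves both claims in this case.

Otherwise $\bar\sigma=\sigma(g)$, and we use $D=L$. Then $(M/\bar\sigma)^{2(b'-b)}\le e^{2/\pi}$. Theorem 3.2 gives $k\le k^\star+CL^2$, so $\Lambda\le CL^3k^\star$. Substituting into Theorem 5.1 finishes the proof. ∎

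## C Proof of Theorem 3.2: The Cutoff via Condenser Capacity

All polynomials in Sections C.2–C.4, apart from the window $q$, have degree less than $W$. By duality, $N(\varepsilon)$ is the least codimension of a subspace $X$ of such polynomials with
$$\|P\|_E\le\varepsilon\|P\|_1\qquad\text{for all }P\in X.\tag{8}$$

### C.1 The Capacity

For disjoint continua $K_0,K_1$, let $\gamma=\mathrm{cap}(K_1,K_0)$ be the infimum of $\frac1{2\pi}\int|\nabla v|^2$ over functions equal to $1$ on $K_1$ and $0$ on $K_0$. We use two classical facts, valid when the complement of $K_0\cup K_1$ is a ring domain [18].

- The ring is conformally equivalent to $\{1<|w|<e^{1/\gamma}\}$.
- Some probability measure on $K_1$ has Green potential at most $1/\gamma$ throughout $\widehat{\mathbb C}\setminus K_0$.

Let $F_\eta^+=\{e^xw:|x|\le\eta,\ w\in F_\eta\}$.

**Lemma C.1.** For $0<\eta\le\delta/2$,
$$\mathrm{cap}(E,F_\eta^+)\le\Gamma(\eta)+C,\qquad \mathrm{cap}(e^{-\eta}E,F_\eta)\ge\Gamma(\eta)-C .$$

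*Proof.* Use the conformal coordinates $z=e^{x+iy}$. By symmetry we may work in the strip $0\le y\le\pi$. With $d=\max\{\eta,\min\{\beta,\delta\}\}$, the target energy in this strip is
$$\pi\Gamma(\eta)=\frac2\pi\log\frac\delta\eta+\frac1\pi\log\frac d\eta .$$
Let $\rho$ be the distance from the corner $(0,\beta)$. Let $\alpha\in[0,\pi]$ be the unsigned angle at that corner, measured from the upward vertical.

*Lower bound.* On a circular arc of radius $\rho$ and opening $\vartheta$ that joins the two sets, Cauchy–Schwarz gives $\int|\nabla v|^2\ge1/(\rho\vartheta)$. For $\eta<\rho<\delta$, use the quarter-circles in $\{x<0,\ y>\beta\}$. For $\eta<\rho<d$, also use the arcs that start at $(0,\beta+\rho)$, pass through $x>0$, and end on $x=-\eta$ below the corner. These have opening at most $\pi+2\eta/\rho$. The two families are disjoint, and integration in $\rho$ gives the bound.

*Upper bound.* Start with $v=\min\{1,2\alpha/\pi\}$ for $x\le0$ and $v=\alpha/\pi$ for $x\ge0$. Make three modifications.

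1. For $\rho\le\eta$, interpolate linearly in $\rho$ to the value $1$ at the corner.
2. For $x\ge0$, interpolate over $d\le\rho\le2d$ to a constant, and keep that constant for $\rho\ge2d$. The constant is $0$ if $\beta\le\delta$ and $1$ otherwise. This preserves continuity across $x=0$ within the strip.
3. Cut along $x=0$ and insert a strip $|x|\le\eta$ on which $v$ does not depend on $x$.

The result equals $1$ on $E$ and $0$ on $F_\eta^+$. By scaling, each transition region has energy $O(1)$. The rest of the right side contributes at most $\frac1\pi\log(d/\eta)$. The rest of the left side contributes $\frac4{\pi^2}\int\rho^{-2}$ over $\{x<0,\ \beta<y<\pi,\ \rho>\eta\}$, which equals $\frac2\pi\log(\delta/\eta)+O(1)$. ∎

### C.2 Upper Bound on the Filter Number

If $\delta<144H/W$, then $N(e^{-H})\le W=bW+O(H)$ suffices. Otherwise choose $\eta\in[H/W,(H+2\pi)/W]$ with $e^{iW(\beta+\eta)}=-1$.

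Require $P$ to vanish at the $W$-th roots of unity with argument in $(-\beta-\eta,\beta+\eta)$. These are $bW+O(H)$ linear conditions. Normalize $\|P\|_1=1$ and put $f=P/(z^W-1)$. All poles of $f$ lie in the interior of $F_\eta^+$. On $\partial F_\eta^+$ we have $|z^W-1|\ge\frac12\max\{1,|z|^W\}$. By the maximum principle, $|f|\le2$ outside $F_\eta^+$.

Let $\gamma=\mathrm{cap}(E,F_\eta^+)$. Let $\psi$ map $\{1<|w|<e^{1/\gamma}\}$ conformally onto the ring, with the inner circle corresponding to $E$. Write $f\circ\psi=\sum_{j\in\mathbb Z}c_jw^j$. For an integer $m\ge2\gamma$, impose the $m$ further linear conditions $c_0=\dots=c_{m-1}=0$.

Parseval's identity gives $\sum_j|c_j|^2e^{2j/\gamma}\le4$. By Stokes' theorem, $\pi\sum_jj|c_j|^2\rho^{2j}$ is the integral of $|f'|^2$ over the side of $\psi(\{|w|=\rho\})$ that contains $E$. It is therefore nonnegative. Letting $\rho\downarrow1$ yields
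$$\sum_{j<0}|j||c_j|^2\le\sum_{j\ge m}j|c_j|^2\le4me^{-2m/\gamma}.$$
On $|w|=e^{1/m}$, Cauchy–Schwarz bounds the negative part of the Laurent series by $2me^{-m/\gamma}$. It bounds the positive part by
$$2\Big(\sum_{j\ge m}e^{2j/m-2j/\gamma}\Big)^{1/2}\le C\sqrt m\,e^{-m/\gamma}.$$
The maximum principle now gives $\|P\|_E\le2\|f\|_E\le Cme^{-m/\gamma}$.

By Lemma C.1, $\max\{\gamma,1\}\le\bar\gamma:=\Gamma(H/W)+C$, and $\bar\gamma=O(\log W)=O(H)$. Hence $m=\lceil\bar\gamma(H+2\log H+C')\rceil$ gives $\|P\|_E\le e^{-H}$ for a large absolute constant $C'$. Counting the conditions proves the upper bound in (1), since
$$\log W\cdot\log(eH)=O(H+\log W\log\log W).\tag{9}$$

### C.3 Lower Bound on the Filter Number

Put $\varepsilon=e^{-H}$, and let $X$ satisfy (8) with codimension $N=N(\varepsilon)$.

**The band.** Let $\mathcal Q$ be the $|J|$-dimensional space of polynomials that vanish at the $W$-th roots of unity outside $J$. Parseval's identity and Lagrange interpolation give
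$$\|Q\|_1\le\sqrt W\max_J|Q|,\qquad \|Q\|_E\le C\log W\,\max_J|Q|\qquad(Q\in\mathcal Q).\tag{10}$$
As $\varepsilon\sqrt W\le3^{-1/2}$, we have $X\cap\mathcal Q=\{0\}$. Thus $m:=N-|J|\ge0$, and $m$ is the codimension of $X+\mathcal Q$. This finishes the proof if $\delta<144H/W$, so assume otherwise. By Section C.2, $m=O(H^2)$.

**From analytic functions to polynomials.** Put $r=\lceil H\rceil$, $\eta=36r/W$ and $s=\lceil2\pi e/\eta\rceil$. Then $\eta\le\delta/2$, and the window $q$ has degree at most $W$. For $f$ holomorphic on $\Omega_\eta$ with $|f|\le1$ and $f(\infty)=0$, define
$$P_f(z)=\int_{F_\eta}\phi_f(w)\,\frac{(1-z^W)-(1-w^W)q(z/w)}{1-z/w}\,\frac{|dw|}{2\pi}.$$
Expanding the geometric sums gives
$$P_f(z)=\sum_lq_l\Big(\sum_{j=0}^{l-1}f_j^+z^j-\sum_{j=l}^{W-1}f^-_{W-j}z^j\Big).\tag{11}$$
On $E$, Cauchy's formula reads $f(z)=\int_{F_\eta}\frac{\phi_f(w)}{1-z/w}\frac{|dw|}{2\pi}$. Hence (4) gives
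$$\|P_f-(1-z^W)f\|_E\le4\pi e^{-2r}/\eta\le\varepsilon.\tag{12}$$

**Choosing $f$.** Let $\chi$ map $\Omega_\eta$ conformally onto the unit disk, with $\chi(\infty)=0$. By [15], there is an odd map from the unit sphere of $\mathbb C^{m+1}$ to the Blaschke products of degree at most $m$ that is continuous for locally uniform convergence. The Borsuk–Ulam theorem therefore supplies such a product $B$ for which $f=\chi\cdot(B\circ\chi)$ satisfies $P_f\in X+\mathcal Q$.

This $f$ covers the disk at most $m+1$ times. The area formula gives $\sum_jj(|f_j^+|^2+|f_j^-|^2)\le m+1$. By (11) and Cauchy–Schwarz,
$$\|P_f\|_1\le1+\sqrt{2(m+1)(1+\log W)}\le CH^2 .$$

**The function $f$ is small.** Choose $Q\in\mathcal Q$ with $P=P_f+Q\in X$. By (12), $\max_J|Q|\le\|P\|_E+\varepsilon$. Then (8) and (10) give
$$\|P\|_E\le\varepsilon\big(CH^2+\sqrt W(\|P\|_E+\varepsilon)\big),$$
so $\|P\|_E\le CH^2\varepsilon$. Using (10) and (12) again, we get $\|(1-z^W)f\|_E\le CH^3\varepsilon$. On $E'=e^{-\eta}E$ we have $|1-z^W|\ge1/2$. Therefore $\|f\|_{E'}\le CH^3\varepsilon$.

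**The degree is large.** The function $-\log|f|$ is a sum of at most $m+1$ Green functions of $\Omega_\eta$. Integrating it against the measure from Section C.1 gives
$$\|f\|_{E'}\ge\exp\big(-(m+1)/\mathrm{cap}(E',F_\eta)\big).$$
Hence $m+1\ge\mathrm{cap}(E',F_\eta)\,(H-3\log H-C)$.

If the last factor is not positive, then $H$ and $W$ are bounded and (1) is trivial. Otherwise Lemma C.1, the relation $\Gamma(\eta)=\Gamma(H/W)+O(1)$, and (9) give
$$m\ge H\,\Gamma(H/W)-O(H+\log W\log\log W).$$
Since $N=|J|+m$, the theorem follows. ∎

### C.4 Proof of Lemma 3.3

Let $v$ be a unit vector orthogonal to the columns of $\Phi$, and put $P(z)=v^\dagger\mu(z)$. Then $\int_E|P|^2\,dA\le\beta\lambda_{k+1}$.

Let $z_0$ maximize $|P|$ on $E$. It lies in the upper or lower half of $E$, which is a convex set of area $\beta/2$. Apply Markov's inequality along each segment from $z_0$ in that half. It gives $|P|\ge\|P\|_E/2$ on the copy of the half shrunk about $z_0$ by the factor $1/(4W^2)$. Thus $\int_E|P|^2\,dA\ge\beta\|P\|_E^2/(128W^4)$. Taking the supremum over $v$ proves the first claim.

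For the second claim, take a subspace attaining $N(\varepsilon)$. Every unit vector $v$ orthogonal to it has $|v^\dagger\mu(z)|^2\le W\varepsilon^2$ on $E$. Since $E$ has area $\beta$, the Courant–Fischer theorem gives $\lambda_{k+1}\le W\varepsilon^2$. ∎
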